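\documentclass[11pt,reqno]{amsart}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\supp}{supp}
\newcommand{\Esp}{E_{\mathrm{sp}}}
\newcommand{\Ew}{\widetilde E_{\mathrm{sp}}}
\newcommand{\Er}{E_{\mathrm{r}}}
\newcommand{\El}{E_{\mathrm{list}}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Ex}{\mathbb{E}}
\newtheorem{theo}{Theorem}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{coro}[theo]{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\begin{document}

\title[List Decoding and the Quantum Sphere-Packing Exponent]{List Decoding Misses the Quantum Sphere-Packing Exponent below the Critical Rate on Two Families of Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Over a classical channel, list decoding attains the sphere-packing exponent at every rate above the point where that exponent diverges. We show that this fails for classical-quantum channels. Call such a rate subcritical if the random coding exponent is smaller than the sphere-packing exponent there. First, consider a pure-state channel without orthogonal signals, or a mixed-state channel whose outputs have linearly independent, pairwise non-orthogonal supports. We prove that at every subcritical rate the best error exponent, over all codes and all list sizes, is strictly below Dalai's sphere-packing exponent. Second, consider a channel with full-rank outputs on which commutation is transitive, at a subcritical rate where the exponents of Winter and Dalai agree. We prove that list decoding attains their common value if and only if some subchannel with commuting outputs has the same exponent. For instance, a depolarized trine channel has the sphere-packing exponent of a binary symmetric channel, yet misses it at every positive rate below the critical rate. The proofs use the joint measurability of the tests in a list decoder, which the usual reduction to hypothesis testing discards.
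\end{abstract}

\maketitle

\section{Introduction}

Below the capacity of a memoryless channel, the optimal error probability decays exponentially with the blocklength. For a classical channel its exponent lies between the random coding exponent and the sphere-packing exponent,
\[
\Er(R)=\max_{0\le s\le1}\Big\{\max_PE_0(s,P)-sR\Big\},\qquad
\Esp(R)=\sup_{s\ge0}\Big\{\max_PE_0(s,P)-sR\Big\},
\]
where $E_0$ is Gallager's function \cite{Gal68,SGB67}. The two agree above the critical rate. At lower rates the gap closes if the decoder may output a list of $L$ out of the $M$ messages, the rate being $\frac1n\log(M/L)$. Random codes then achieve the maximum over $0\le s\le L$ \cite{Eli57}, \cite[Problem 5.20]{Gal68}, and the converse of Shannon, Gallager and Berlekamp \cite{SGB67} holds for every $L$. Writing $\El(R)$ for the best exponent with unrestricted list size, we therefore have
\begin{equation}\label{eq:cl}
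\El(R)=\Esp(R)
\end{equation}
for all $R$ above the rate $C_0$ at which $\Esp$ diverges. This identity gives the sphere-packing exponent its operational meaning below the critical rate.

Classical-quantum (c-q) channels have two sphere-packing exponents: the weak exponent $\Ew$ of Winter \cite{Win99} and the strong exponent $\Esp$ of Dalai \cite{Dal13,DW17}. Cheng, Hsieh and Tomamichel \cite{CHT} showed that the Golden--Thompson inequality orders them, and refined the strong bound to a polynomial prefactor. The random coding exponent was established for pure states in \cite{BH98}, and in general by Renes \cite{Ren24} and by Li and Yang \cite{LY24}; see also \cite{CL25}. Hence $\Esp$ is exact above the critical rate. With activated non-signaling assistance it is exact at all rates \cite{OTB24}, so the hypothesis testing method cannot yield a smaller exponent.

It remains to ask whether \eqref{eq:cl} holds. Hayashi \cite{Hay06} showed that lists do not change the capacity. The closest earlier work is by Dalai, Girardi and Lami \cite{DGL26}, who found that the zero-error list capacity of the trine channel is smaller than $C_0$. Their result concerns zero error and rates at which $\Esp$ is infinite.

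In this paper we disprove \eqref{eq:cl} at rates where $\Esp$ is finite. Call a rate $R$ \emph{subcritical} if
\[
R>C_0\qquad\text{and}\qquad\Er(R)<\Esp(R).
\]
At any other rate between $C_0$ and the capacity, \eqref{eq:cl} holds already with $L=1$.

Our first result (Theorem~\ref{th:A} and Corollary~\ref{co:A}) gives
\[
\El(R)<\Esp(R)\qquad\text{at every subcritical rate}
\]
for all pure-state channels without orthogonal signals. These include all finite constellations of coherent states. The same holds for all channels whose outputs have linearly independent, pairwise non-orthogonal supports. On such channels list decoding reaches the sphere-packing exponent only where ordinary random coding already does.

Our second result (Theorem~\ref{th:B}) concerns full-rank outputs on which commutation is a transitive relation, and subcritical rates with $\Ew(R)=\Esp(R)$. The last equality always holds for irreducibly covariant channels. In this setting \eqref{eq:cl} holds if and only if a subchannel with commuting outputs has the same sphere-packing exponent. Table~\ref{tab} summarizes the picture. We do not settle general full-rank channels.

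\begin{table}[h]
\centering\small
\begin{tabular}{@{}llll@{}}
\toprule
Outputs & Rates & $\El=\Esp$? & Source\\
\midrule
Commuting & $R>C_0$ & yes & \cite{Eli57,SGB67,Gal68}\\
Arbitrary & $R>C_0$, $\Er=\Esp$ & yes & \cite{Ren24,LY24}\\
Pure, non-orthogonal & subcritical & no & Corollary \ref{co:A}\\
Independent, non-orthogonal supports & subcritical & no & Corollary \ref{co:A}\\
Full rank, transitive commutation & subcritical, $\Ew=\Esp$ & iff a commuting & Theorem \ref{th:B}\\
 & & subchannel is optimal & \\
\bottomrule
\end{tabular}
\medskip
\caption{When list decoding attains the strong sphere-packing exponent.}\label{tab}
\end{table}

Both proofs assume that a code attains $\Esp(R)$ and proceed in three steps.
\begin{enumerate}
\item[(i)] The decoder splits the Gram matrix of the code into a list part and two parts that are small with the error probability.
\item[(ii)] We move to an event slightly more likely than the one responsible for the sphere-packing bound. At a subcritical rate the codewords overlap too much on this event for the two small parts to account for it.
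\item[(iii)] Noncommutativity makes the individual overlaps exponentially small, so the list part cannot account for them either.
\end{enumerate}
Step (iii) builds on the entrywise bound for zero-error Gram matrices in \cite{DGL26}; see also \cite{JLRS25}. Step (ii) plays the role that distance distribution bounds play for ordinary decoding on the binary symmetric channel \cite{BM05}, and it needs a different argument for each family.

Section~\ref{sec:pre} collects the preliminaries. Sections~\ref{sec:A} and~\ref{sec:B} prove the two theorems. Section~\ref{sec:sym} treats symmetric channels, and Section~\ref{sec:con} concludes. Two scalar lemmas are proved in the Appendix.

\section{Notation and Preliminaries}\label{sec:pre}

A c-q channel maps each letter $x$ of a finite alphabet to a density operator $W_x$ on a finite-dimensional Hilbert space. The support of $W_x$ is $\cH_x$, and $Q_x$ is the projection onto it. Powers are taken on supports, logarithms are natural, and $\|\cdot\|_p$ is the Schatten norm.

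We write $a\lesssim b$ if $a\le e^{o(n)}b$ as the blocklength $n$ grows, with all other parameters fixed and uniformly in the messages. We write $a\simeq b$ if also $b\lesssim a$. The same notation is used for positive operators.

\subsection{Error-Exponent Functions}

For $0<\alpha<1$ let
\[
D_\alpha(\rho\|\sigma)=\frac{\log\Tr[\rho^\alpha\sigma^{1-\alpha}]}{\alpha-1},\qquad
D^\flat_\alpha(\rho\|\sigma)=\frac{\log\Tr e^{\alpha\log\rho+(1-\alpha)\log\sigma}}{\alpha-1}.
\]
Put $I_\alpha(P)=\min_\sigma\sum_xP(x)D_\alpha(W_x\|\sigma)$ and $C_\alpha=\max_PI_\alpha(P)$, extended by continuity to $\alpha\in\{0,1\}$. Then
\[
\Esp(R,P)=\sup_{0<\alpha\le1}\tfrac{1-\alpha}{\alpha}\big(I_\alpha(P)-R\big),\qquad
\Esp(R)=\max_P\Esp(R,P),\qquad
\Er(R)=\max_{\frac12\le\alpha\le1}\tfrac{1-\alpha}{\alpha}(C_\alpha-R).
\]
The first function is denoted $E^{(2)}_{\rm sp}$ in \cite{CHT}. We use the following facts from that paper, for $C_0<R<C_1$.
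\begin{enumerate}
\item[(F1)] \cite[Proposition 2]{CHT} The minimizer in $I_\alpha(P)$ is unique. It is characterized by
\[
\sigma^\alpha=\sum_xP(x)\frac{W_x^\alpha}{\Tr[W_x^\alpha\sigma^{1-\alpha}]}.
\]
\item[(F2)] \cite[Propositions 3 and 4]{CHT} $\Esp(R,P)$ is continuous in each variable. When it is positive, it is the value of $\frac{1-\alpha}\alpha(\sum_xP(x)D_\alpha(W_x\|\sigma)-R)$ at a saddle-point $(\alpha,\sigma)$ with $0<\alpha<1$.
\item[(F3)] \cite[Theorem 6]{CHT} Replacing $D_\alpha$ by $D_\alpha^\flat\ge D_\alpha$ in the definition of $\Esp(R)$ gives $\Ew(R)$.
\item[(F4)] \cite[Proposition 12]{CHT} For each composition $P_n$ there is a state $\sigma_n$ with the following property. If $\rho$ is the output of a word of composition $P_n$, and a test $T$ has $\Tr[T\sigma_n^{\otimes n}]\le e^{-nR}$, then $\Tr[(I-T)\rho]\gtrsim e^{-n\Esp(R,P_n)}$.
\end{enumerate}

Let $R$ be subcritical. We call $(P,\alpha,\sigma)$ an \emph{optimal triple} if $\Esp(R,P)=\Esp(R)$ and $(\alpha,\sigma)$ is the saddle-point for $P$. Then $I_\alpha(P)=C_\alpha$, and $\Er(R)<\Esp(R)$ forces
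\[
\alpha<\tfrac12 .
\]
Define $\Lambda(\beta)=\sum_xP(x)\log\Tr[W_x^\beta\sigma^{1-\beta}]$. Stationarity in $\alpha$ gives
\begin{equation}\label{eq:stat}
R=\alpha\Lambda'(\alpha)-\Lambda(\alpha),\qquad R-\Esp(R)=\Lambda'(\alpha).
\end{equation}
The function $\Lambda$ is an average of logarithms of positive exponential sums. It is therefore affine or has $\Lambda''>0$ everywhere. If it were affine, \eqref{eq:stat} would give $\Esp(R)=-\Lambda(1)=0$. Hence $\Lambda''>0$.

\subsection{List Codes}

An $(n,M,L)$-code consists of words $(x_{i1},\dots,x_{in})$, $i\in[M]$, and a POVM $\{E_S\}$ indexed by the sets $S\subset[M]$ with $|S|\le L$. Message $i$ produces $\rho_i=\bigotimes_kW_{x_{ik}}$ and has error probability $\sum_{S\not\ni i}\Tr[E_S\rho_i]$.

We define $\El(R)$ as the supremum of the exponents of the average error probability. The supremum runs over all sequences of codes whose blocklengths tend to infinity and which satisfy $\liminf\frac1n\log(M/L)\ge R$. The list size may grow arbitrarily.

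\begin{lemm}\label{le:red}
For $C_0<R<C_1$ we have $\El(R)\le\Esp(R)$. If $R$ is subcritical and equality holds, then there are an optimal triple $(P,\alpha,\sigma)$ and a sequence of codes on the alphabet $\supp P$, of constant compositions $P_n\to P$, with
\[
M/L\simeq e^{nR}\qquad\text{and maximal error probability}\qquad\epsilon\lesssim e^{-n\Esp(R)}.
\]
\end{lemm}

\begin{proof}
A diagonal argument gives a sequence attaining $\El(R)$. Discard the worse half of the messages and keep the most frequent composition $P_n$. Discard further messages until $M/L\simeq e^{nR}$, and pass to a subsequence with $P_n\to P$.

The tests $T_i=\sum_{S\ni i}E_S$ sum to at most $LI$, so $\Tr[T_i\sigma_n^{\otimes n}]\le L/M$ for some $i$. Apply (F4) at rates slightly below $R$, and then (F2). This gives $\El(R)\le\Esp(R,P)\le\Esp(R)$, so $P$ is optimal in the case of equality.

Letters outside $\supp P$ fill $o(n)$ positions, so their positions and values form only $e^{o(n)}$ patterns. Keep the words with the most frequent pattern and delete those positions. The receiver can prepare the deleted states itself.
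\end{proof}

We call such a sequence \emph{tight}. Given one, we restrict the alphabet to $\supp P$ and the Hilbert space to $\supp\sigma$, which contains every $\cH_x$ by (F1).

Dilate the decoder to a projective measurement, and let $\Pi_i$ project onto the outcomes whose list contains $i$. The $\Pi_i$ \emph{commute}, and $\sum_i\Pi_i\le LI$.

\begin{lemm}\label{le:dec}
Let $F_i$ be projections with $\lambda F_i\le\rho_i$. Define the block rows
\[
V=L^{-1/2}[F_1,\dots,F_M],\qquad V_0=L^{-1/2}[\Pi_1F_1,\dots,\Pi_MF_M],\qquad V_1=V-V_0 .
\]
Then $\|V_0\|_\infty\le1$ and $\|V_1\|_2^2\le M\epsilon/(L\lambda)$. Moreover, for all positive operators $\Theta_i,\Theta_i'$,
\begin{equation}\label{eq:l1}
\sum_{i,j}\sqrt{\Tr[\Theta_i\Pi_i\Pi_j]\,\Tr[\Theta'_j\Pi_i\Pi_j]}\le L\Big(\sum_i\Tr\Theta_i\sum_j\Tr\Theta_j'\Big)^{1/2}.
\end{equation}
\end{lemm}

\begin{proof}
We have $V_0V_0^*\le L^{-1}\sum_i\Pi_i\le I$ and $\Tr[(I-\Pi_i)F_i]\le\epsilon/\lambda$. Each $\Pi_i\Pi_j$ is a projection, so the traces in \eqref{eq:l1} are nonnegative. Now use the Cauchy--Schwarz inequality and $\sum_j\Pi_i\Pi_j\le LI$.
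\end{proof}

For pure states and zero error, \eqref{eq:l1} gives the bound $\sum_{i,j}|\langle\psi_i|\psi_j\rangle|\le LM$ of \cite{DGL26}.

\section{Channels with Disjoint Supports}\label{sec:A}

\begin{theo}[Strict Gap for Disjoint Supports]\label{th:A}
Suppose that any two supports $\cH_x,\cH_{x'}$ either coincide, or intersect only in $0$ without being orthogonal. Let $R$ be subcritical. Suppose that every optimal triple $(P,\alpha,\sigma)$ has a letter $x\in\supp P$ with $\sigma Q_x\ne Q_x\sigma$. Then $\El(R)<\Esp(R)$.
\end{theo}

The condition on optimal triples is automatic in the following two cases.

\begin{coro}\label{co:A}
Suppose that no two outputs are orthogonal, and that either \textup{(a)} all outputs are pure, or \textup{(b)} the sum $\sum_x\cH_x$ is direct. Then $\El(R)<\Esp(R)$ at every subcritical rate.
\end{coro}

The idea is to push $\eta n$ tensor factors of each codeword out of their supports, in superposition over all choices of positions. This changes the overlaps of distant codewords by a factor $e^{O(\eta)n}$. It shrinks the overlaps of nearby codewords by $e^{-\Omega(\eta\log(1/\eta))n}$, and the logarithm absorbs all losses. The two results are proved in Section~\ref{ss:pfA}.

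Assume for contradiction that there is a tight sequence. For a small $\eta>0$ set
\[
m=\lfloor\eta n\rfloor,\qquad\Delta=\eta\sqrt{\log(1/\eta)},\qquad\mu=e^{-n\Delta}.
\]
The function $b\mapsto b\Lambda'(b)-\Lambda(b)$ has derivative $b\Lambda''(b)>0$. So for small $\eta$ there is $\beta\in(\alpha,\frac12)$ with
\begin{equation}\label{eq:beta}
\beta\Lambda'(\beta)-\Lambda(\beta)=R+\Delta,\qquad\Lambda'(\beta)-\Lambda'(\alpha)\ge\Delta/\beta,
\end{equation}
and $\beta\to\alpha$ as $\eta\to0$. Put $u=1-\beta$. In this section $C$ denotes constants that depend on neither $n$ nor $\eta$.

\subsection{The Perturbed Code}

Let $A_x=(I-Q_x)\sigma^uQ_x$. For a uniformly random set $K\subset[n]$ of size $m$, define
\[
A_{i,K}=\bigotimes_{k\in K}A_{x_{ik}}\otimes\bigotimes_{k\notin K}Q_{x_{ik}},\qquad T_i=\Ex_KA_{i,K}.
\]

\begin{prop}\label{pr:mass}
For small $\eta$, there are a common eigenvalue $\lambda>0$ of the $\rho_i$, with eigenprojections $F_i$, and an eigenvalue $1/N$ of $\sigma^{\otimes n}$, with eigenprojection $\Sigma$, such that $U=L^{-1/2}[T_1F_1,\dots,T_MF_M]$ satisfies
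\[
\lambda N\simeq e^{n\Lambda'(\beta)},\qquad\frac{M\epsilon}{L\lambda}\lesssim N\mu^{1/\beta},\qquad\|\Sigma U\|_2^2\gtrsim C^{-m}N\mu .
\]
\end{prop}

\begin{proof}
Let $e_{x,a}$ be the eigenvectors of $W_x$ with eigenvalues $w(a|x)>0$. Let $f_y$ be the eigenvectors of $\sigma$, with eigenvalues $q(y)$. Consider the tilted Nussbaum--Szko{\l}a distributions \cite{NS09}
\[
\nu(y,a|x)=\frac{w(a|x)^\beta q(y)^u|\langle f_y|e_{x,a}\rangle|^2}{\Tr[W_x^\beta\sigma^u]} .
\]
Fix conditional types tending to $\nu$ and supported where $\nu$ is. Let $\mathcal T_i$ be the class of strings $(\mathbf y,\mathbf a)$ of this type given word $i$, and write $f_{\mathbf y}$ and $e_{i,\mathbf a}$ for the corresponding product vectors.

The type determines $\lambda$ and $N$, and $\lambda N\simeq e^{n\Lambda'(\beta)}$. The second claim then follows from \eqref{eq:stat} and \eqref{eq:beta}. Since $\mathcal T_i$ has probability $e^{-o(n)}$ under $\nu$,
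\begin{equation}\label{eq:class}
\frac ML\sum_{\mathcal T_i}|\langle f_{\mathbf y}|e_{i,\mathbf a}\rangle|^2\simeq\frac ML\,N^u\lambda^{-\beta}e^{n\Lambda(\beta)}\simeq N\mu .
\end{equation}

On $\mathcal T_i$ we have
\[
\langle f_{\mathbf y}|T_i|e_{i,\mathbf a}\rangle=\langle f_{\mathbf y}|e_{i,\mathbf a}\rangle\;\Ex_K\prod_{k\in K}r_k,\qquad
r_k=\frac{\langle f_{y_k}|A_{x_{ik}}|e_{x_{ik},a_k}\rangle}{\langle f_{y_k}|e_{x_{ik},a_k}\rangle}.
\]
The $r_k$ are bounded, and their mean tends to
\[
\sum_xP(x)\frac{\|(I-Q_x)\sigma^uW_x^{\beta/2}\|_2^2}{\Tr[W_x^\beta\sigma^u]} .
\]
This is bounded away from zero for $\beta\in[\alpha,\frac12]$, because $\sigma$ does not commute with some $Q_x$. Lemma~\ref{le:newton} gives $|\Ex_K\prod_{k\in K}r_k|\ge C^{-m}$. Summing the squared matrix elements over $\mathcal T_i$ and using \eqref{eq:class} proves the third claim.
\end{proof}

We next express $U^*U$ through the Gram matrix of the original code. No two supports are orthogonal. So for each ordered pair $(x,x')$ we can fix non-orthogonal eigenvectors $e\in\cH_x$ of $W_x$ and $e'\in\cH_{x'}$ of $W_{x'}$.

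Given messages $i,j$ and sets $K,K'$ of size $m$, let $J=K\cup K'$. Let $e_J,e'_J$ be the tensor products of the fixed vectors over the positions in $J$. For an operator $Y:\supp\rho_j\to\supp\rho_i$ define
\[
\Phi^{KK'}_{ij}(Y)=\frac{\langle e_J|Y|e'_J\rangle}{\langle e_J|e'_J\rangle}\otimes\big(A_{i,K}^*A_{j,K'}\big)_J .
\]
Here the first factor acts on the positions outside $J$, and the second consists of the tensor factors of $A_{i,K}^*A_{j,K'}$ in $J$. For a block matrix $Y=(Y_{ij})$ and independent $K,K'$, put
\[
\Phi(Y)_{ij}=F_i\,\Ex_{K,K'}\Phi_{ij}^{KK'}(Y_{ij})\,F_j .
\]
This map has three properties.

\smallskip
(P1) Expand the factor on $J$ in eigenvectors, and split according to the letters of the two words on $J$. This writes $\Phi^{KK'}$ as a sum of at most $C^m$ maps $Y\mapsto cEYE'^*$, where $|c|\le C^m$ and $E,E'$ are block diagonal. Each block $E_i$ or $E_i'$ is either zero, or a matrix unit between product eigenvectors on $J$ tensored with the identity. Hence $\|\Phi(Y)\|_p\le C^m\|Y\|_p$ for $p=1,2,\infty$.

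\smallskip
(P2) Such a block satisfies $F_iE_i=E_iF_i'$, where $F_i'$ is a spectral projection of $\rho_i$ for a single value in $[C^{-m}\lambda,C^m\lambda]$. Let $F_i^+$ be the spectral projection for this whole interval, and let $G=(F_i^+F_j^+/L)_{ij}$. The map $\Phi_{ij}^{KK'}$ sends $\bigotimes_kQ_{x_{ik}}Q_{x_{jk}}$ to $A_{i,K}^*A_{j,K'}$. It follows that $\Phi(G)=U^*U$.

\smallskip
(P3) Let $d_{ij}$ count the positions where $\cH_{x_{ik}}\ne\cH_{x_{jk}}$. Since $A_x^*Q_x=0$, the map $\Phi^{KK'}_{ij}$ vanishes unless all of $K\setminus K'$ lies among these positions. It is thus nonzero with probability at most $((d_{ij}+m)/n)^m$.

\smallskip
Apply Lemma~\ref{le:dec} to the $F_i^+$. It gives $G=G_0+G_1+G_2$ with $G_0=V_0^*V_0$, $G_1=V_0^*V_1+V_1^*V_0$ and $G_2=V_1^*V_1$. By Proposition~\ref{pr:mass},
\begin{equation}\label{eq:three}
\|G_0\|_\infty\le1,\qquad\|G_1\|_2^2+\|G_2\|_1\lesssim C^mN\mu^{1/\beta}.
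\end{equation}

\subsection{The List Part}

Let $\Xi_x=Q_x\sigma^uQ_x$. The number $\|\Xi_{x'}^{-1/2}\sigma^{u+\mathrm is}\Xi_x^{-1/2}\|_\infty$ is the cosine of the smallest angle between the subspaces $\sigma^{u/2}\cH_{x'}$ and $\sigma^{u/2+\mathrm is}\cH_x$. It is always at most $1$. Distinct supports intersect trivially. So by continuity there are $s_0>0$ and $\theta\in(0,1)$ such that it is at most $\theta$ whenever $\cH_x\ne\cH_{x'}$, $|s|\le s_0$ and $u\in[\frac12,1-\alpha]$.

Let $f$ be the function that Lemma~\ref{le:soft} provides for $u$, $s_0$ and $\Delta$. Define
\[
B=U^*f(N\sigma^{\otimes n})\,U,\qquad\text{so that}\qquad\tfrac15U^*\Sigma U\le B\le U^*U .
\]

\begin{prop}\label{pr:list}
For small $\eta$, we have $|\Tr[B\,\Phi(G_0)]|\lesssim C^mN\mu^3$.
\end{prop}

\begin{proof}
Write $f(N\sigma^{\otimes n})=\int\hat f(s)N^z(\sigma^{\otimes n})^z\,ds$ with $z=u+\mathrm is$. Put $\Xi_i=\bigotimes_k\Xi_{x_{ik}}$. Let $\theta_s=\theta$ for $|s|\le s_0$, and $\theta_s=1$ otherwise. Each term of $T_j^*(\sigma^{\otimes n})^zT_i$ is a tensor product in which at most $2m$ factors are perturbed. Therefore
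\[
\big\|\Xi_j^{-1/2}T_j^*(\sigma^{\otimes n})^zT_i\,\Xi_i^{-1/2}\big\|_\infty\le C^m\theta_s^{d_{ij}} .
\]

We have $(G_0)_{ij}=F_i^+\Pi_i\Pi_jF_j^+/L$. Fix $i,j,s$ and one of the maps in (P1). Apart from the factor $c\hat f(s)N^z/L^2$, its contribution to $\Tr[B\Phi(G_0)]$ is
\[
\Tr\Big[(F_jE_j'\Pi_i\Pi_j)^*\;T_j^*(\sigma^{\otimes n})^zT_i\;(F_iE_i\Pi_i\Pi_j)\Big].
\]
The modulus of this trace is at most
\[
C^m\theta_s^{d_{ij}}\,\|\Xi_j^{1/2}F_jE_j'\Pi_i\Pi_j\|_2\,\|\Xi_i^{1/2}F_iE_i\Pi_i\Pi_j\|_2 .
\]

Let $\Theta_i=\sum_{F'}F'\Xi_iF'$, where the sum runs over the eigenprojections $F'\le F_i^+$ of $\rho_i$. We have $F_iE_i=E_iF_i'$. We also have $E_i^*\Xi_iE_i\le C^m\Xi_i$, because $\Xi_x$ is invertible on $\cH_x$. Hence
\[
\|\Xi_i^{1/2}F_iE_i\Pi_i\Pi_j\|_2^2\le C^m\Tr[\Theta_i\Pi_i\Pi_j].
\]
Furthermore,
\[
\Tr\Theta_i=\Tr[F_i^+(\sigma^{\otimes n})^u]\le C^m\lambda^{-\beta}\Tr[\rho_i^\beta(\sigma^{\otimes n})^u],
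\]
so $N^uL^{-1}\sum_i\Tr\Theta_i\lesssim C^mN\mu$ by \eqref{eq:class}.

Now use (P3), and then \eqref{eq:l1} and Lemma~\ref{le:soft}. We obtain
\[
|\Tr[B\Phi(G_0)]|\lesssim C^mN\mu\Big(\mu^2+e^{C\Delta n}\max_{0\le d\le n}\theta^d\Big(\frac{d+m}n\Big)^m\Big).
\]
Splitting at $d=\sqrt\eta\,n$ bounds the maximum by $\max\{(2\sqrt\eta)^m,\,2^m\theta^{\sqrt\eta n}\}$. As $\eta\to0$, $\Delta$ is negligible compared with both $\eta\log(1/\eta)$ and $\sqrt\eta$. The second term in the bracket is therefore $\lesssim\mu^2$ for small $\eta$.
\end{proof}

\subsection{Proofs of Theorem \ref{th:A} and Corollary \ref{co:A}}\label{ss:pfA}

\begin{proof}[Proof of Theorem \ref{th:A}]
By (P1) and \eqref{eq:three} we can choose $\gamma=2C^m\ge1$ with $\|\Phi(G_0)\|_\infty\le\gamma/2$. Let $B'=\min(B,\gamma)$. Then
\[
\Tr[B'B]=\|B'\|_2^2+\gamma\|B-B'\|_1 .
\]
Since $B\le U^*U=\Phi(G)$,
\begin{align*}
\Tr[B'B]&\le\Tr[B'\Phi(G)]\\
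&\le|\Tr[B\Phi(G_0)]|+\tfrac\gamma2\|B-B'\|_1+\tfrac12\|B'\|_2^2+\tfrac12\|\Phi(G_1)\|_2^2+\gamma\|\Phi(G_2)\|_1 .
\end{align*}
The second and third terms on the right add up to $\frac12\Tr[B'B]$. Proposition~\ref{pr:list}, (P1) and \eqref{eq:three} thus give
\[
\Tr[B'B]\lesssim C^mN(\mu^3+\mu^{1/\beta}).
\]

On the other hand, $\Tr[B'B]\ge\Tr g(B)$ for the increasing convex function $g(b)=b^2/(1+b)$. The operator $B$ dominates $\frac15U^*\Sigma U$, which has rank at most $N$ and trace $\gtrsim C^{-m}N\mu$. By Jensen's inequality,
\[
\Tr[B'B]\gtrsim C^{-m}N\mu^2 .
\]

Comparing exponents yields $\Delta\,(\min\{3,1/\beta\}-2)\le C\eta$. As $\eta\to0$ we have $1/\beta\to1/\alpha>2$ and $\Delta/\eta\to\infty$, which is a contradiction. So there is no tight sequence, and Lemma~\ref{le:red} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{co:A}]
The supports satisfy the first hypothesis of Theorem~\ref{th:A} in both cases. Suppose that, for some optimal triple, $\sigma$ commutes with $Q_x$ for all $x\in\supp P$.

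In case (a) each signal is then an eigenvector of $\sigma$. This makes $\Lambda$ affine, which we excluded in Section~\ref{sec:pre}.

In case (b), (F1) gives $\sigma^\alpha=\sum_{x'\in\supp P}c_{x'}W_{x'}^\alpha$ with all $c_{x'}>0$. For $x\in\supp P$ and $y\in\cH_x$ we have $\sigma^\alpha y\in\cH_x$. As the sum is direct, $W_{x'}^\alpha y=0$ for every other $x'\in\supp P$. No two outputs are orthogonal, so $P$ is a point mass. Then $\Esp(R)=0$, and $R$ is not subcritical.
\end{proof}

\section{Channels with Equal Strong and Weak Exponents}\label{sec:B}

Full-rank outputs leave no room for the perturbation of Section~\ref{sec:A}. When the Golden--Thompson gap vanishes, a different argument gives an exact criterion.

We say that \emph{commutation is transitive} if the relation $W_xW_{x'}=W_{x'}W_x$ is an equivalence relation on the letters. This holds if every output has simple spectrum. It also holds if no two distinct outputs commute.

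\begin{theo}[Criterion for Attaining the Sphere-Packing Exponent]\label{th:B}
Suppose that all outputs have full rank and that commutation is transitive. Let $R$ be subcritical with $\Ew(R)=\Esp(R)$. Then $\El(R)=\Esp(R)$ if and only if some set of letters with mutually commuting outputs forms a channel whose sphere-packing exponent at $R$ equals $\Esp(R)$.
\end{theo}

Sufficiency follows from \eqref{eq:cl}. For necessity we fix a tight sequence. We first bound how often its spheres cover the output space (Proposition~\ref{pr:tail}). We then bound the small overlaps between spheres (Proposition~\ref{pr:pair}) and locate the pairs of codewords that dominate the overlap (Proposition~\ref{pr:type}). Section~\ref{ss:pfB} combines these results.

\subsection{Covering Multiplicities}

By (F3) and $\Ew(R)=\Esp(R)$, some state $\sigma'$ has $\sum_xP(x)D^\flat_\alpha(W_x\|\sigma')\le I_\alpha(P)$. Since $D_\alpha\le D^\flat_\alpha$, (F1) gives $\sigma'=\sigma$ and $D_\alpha(W_x\|\sigma)=D_\alpha^\flat(W_x\|\sigma)$ for all $x\in\supp P$. Equality in the Golden--Thompson inequality holds only for commuting matrices \cite{So92}. Hence $\sigma$ commutes with every $W_x$.

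Let $\mathcal M$ be the commutant of $\sigma$. On its tensor powers, $\tau(X)=\Tr[(\sigma\otimes\dots\otimes\sigma)X]$ is a trace with $\tau(I)=1$. The densities of the outputs with respect to $\tau$ are $\hat W_x=\sigma^{-1}W_x$ and $\hat\rho_i=\bigotimes_k\hat W_{x_{ik}}$.

Measuring the eigenspaces of $\sigma$ at each position disturbs no codeword. We may therefore dilate the decoder separately on each joint eigenspace. All operators are then block diagonal, and in this section all Schatten norms refer to $\tau$. Lemma~\ref{le:dec} holds with the same proof, with $\tau$ and $\hat\rho_i$ in place of $\Tr$ and $\rho_i$.

Choose joint eigenbases with
\[
\sigma e_{x,a}=q(a)e_{x,a},\qquad\hat W_xe_{x,a}=e^{h(a|x)}e_{x,a}.
\]
By transitivity we may use the same basis for commuting outputs. Let $h_0$ and $h_1$ be the least and greatest values of $h$. For a conditional distribution $v(a|x)$ put
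\[
I(v)=\sum_xP(x)D\big(v(\cdot|x)\,\|\,q\big),\qquad\ell(v)=\sum_{x,a}P(x)v(a|x)h(a|x).
\]
Let $v_0(a|x)\propto q(a)e^{\alpha h(a|x)}$ and $\ell_0=\ell(v_0)=\Lambda'(\alpha)$. For small real $t$ let $v_t=(1-t)v_0+tq$. By \eqref{eq:stat},
\begin{equation}\label{eq:I}
I(v)-R=\alpha\big(\ell(v)-\ell_0\big)+D(v\|v_0|P).
\end{equation}

Fix a small $\kappa>0$, to be chosen below. Call the last $k=\lfloor\kappa n\rfloor$ positions \emph{inner} and the others \emph{outer}. Under a random permutation of the positions, a word has a prescribed, nearly proportional composition on the two blocks with inverse-polynomial probability. After passing to a subcode, we may thus assume that all words have the same inner and outer compositions, both tending to $P$.

Let $F_i^v$ project onto the product eigenvectors of word $i$ on the inner block whose conditional type is a given type tending to $v$. Then $\tau(F_i^v)\simeq e^{-kI(v)}$. Define $O_i^v$ on the outer block in the same way, and put $O_i=O_i^{v_0}$.

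The map $\mathcal D_p(X)=(1-p)X+p\,\tau(X)I$ is unital, completely positive and $\tau$-preserving. If $v=(1-p)v'+pq$ with $0<p<1$, then
\begin{equation}\label{eq:noise}
\frac{F_i^v}{\tau(F_i^v)}\lesssim\frac{\mathcal D_p^{\otimes k}(F_i^{v'})}{\tau(F_i^{v'})},
\end{equation}
and likewise on the outer block. Indeed, the right side is the density of a uniform string of type $v'$ in which each symbol is resampled from $q$ with probability $p$. This density is constant on conditional type classes, and the class of $v$ has probability $e^{-o(n)}$.

An \emph{inner family} $F$ consists of projections $F_i\in\mathcal M^{\otimes k}$ of equal trace and a number $\lambda_F\in[e^{kh_0},e^{kh_1}]$, such that $\lambda_FF_i$ lies below the inner factor of $\hat\rho_i$. For such a family put
\[
S_F=\frac1L\sum_iO_i\otimes F_i,\qquad\mu_F=\tau(S_F)\simeq e^{kR}\tau(F_i),\qquad\varepsilon_F=\frac{e^{k\ell_0}}{\lambda_F}.
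\]
By \eqref{eq:stat}, Lemma~\ref{le:dec} applied to $O_i\otimes F_i$ gives $\|V_1\|_2^2\lesssim\varepsilon_F$.

\begin{prop}\label{pr:tail}
There is $\delta_0>0$, independent of $\kappa$, such that every inner family satisfies
\[
\tau\big((S_F-b)_+\big)\lesssim\varepsilon_F/b\qquad\text{uniformly for }2\le b\le b_0:=e^{(n-k)\delta_0}.
\]
\end{prop}

\begin{proof}
We have $\ell(v_{-t})-\ell_0=t(\Lambda'(\alpha)-\Lambda'(0))$, a positive multiple of $t$. Put $\delta=I(v_{-t})-R$. By \eqref{eq:I} and $\alpha<\frac12$,
\[
0<2\delta\le\ell(v_{-t})-\ell_0
\]
for all small $t>0$. The resulting values of $\delta$ cover an interval $(0,\delta_0]$.

Let $S'=L^{-1}\sum_iO_i^{v_{-t}}\otimes F_i$. We use Lemma~\ref{le:dec} together with $VV^*\le2V_0V_0^*+2V_1V_1^*$, compressed to the output space. This gives $S'\le2I+Z$, where $Z\ge0$ and $\tau(Z)\lesssim\varepsilon_Fe^{-2(n-k)\delta}$.

Since $v_0$ is a mixture of $v_{-t}$ and $q$, \eqref{eq:noise} yields
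\[
S_F\lesssim e^{(n-k)\delta}\big(2I+(\mathcal D_p^{\otimes(n-k)}\otimes\mathrm{id})(Z)\big).
\]
Hence $\tau((S_F-b)_+)\lesssim\varepsilon_Fe^{-(n-k)\delta}$ for some $b\simeq e^{(n-k)\delta}$. For $b=2$ the claim follows from Lemma~\ref{le:dec} in the same way, without noise. The left side decreases in $b$, so finite grids of values of $\delta$ with vanishing mesh give uniformity.
\end{proof}

Now fix $\kappa$ with $\kappa(h_1-h_0)<(1-\kappa)\delta_0$. Let $S^{\rm o}=L^{-1}\sum_iO_i$, and let $Y$ be its spectral projection for $(b_0,\infty)$. Apply Proposition~\ref{pr:tail} with $F_i=I$ and $\lambda_F=e^{kh_0}$. This gives
\begin{equation}\label{eq:Y}
\tau(YS^{\rm o})\le2\tau\big((S^{\rm o}-b_0/2)_+\big)\lesssim e^{k(\ell_0-h_1)}.
\end{equation}
The right side is at most $1$, and at most $\varepsilon_F$ for every inner family. Define
\[
\tilde S_F=(I-Y)S_F(I-Y),\qquad\omega_{ij}=L^{-2}\|O_i(I-Y)O_j\|_2^2 .
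\]
The weights $\omega_{ij}\ge0$ do not depend on the inner family, and
\begin{equation}\label{eq:pairs}
\tau(\tilde S_F\tilde S_{F'})=\sum_{i,j}\omega_{ij}\,\tau(F_iF'_j).
\end{equation}

Since $\tau(S^{\rm o})\simeq e^{kR}$ with $R>0$, \eqref{eq:Y} shows that $\tau(\tilde S_F)\simeq\mu_F$. Moreover, $\tilde S_F$ is a compression of $S_F$ and is at most $b_0I$. Therefore
\begin{equation}\label{eq:L2}
\tau\big((\tilde S_F-2)_+^2\big)=2\int_2^{b_0}\tau\big((\tilde S_F-b)_+\big)\,db\lesssim\varepsilon_F .
\end{equation}

\subsection{Overlaps of Pairs}

For an operator $X$, let $[X]_\theta$ be the part of its singular value decomposition with singular values at most $\theta$.

\begin{prop}\label{pr:pair}
For all inner families $F,F'$ and all $\theta>0$,
\[
\sum_{i,j}\omega_{ij}\big\|[F_iF_j']_\theta\big\|_2^2\lesssim\varepsilon_F+\varepsilon_{F'}+\theta\sqrt{\mu_F\mu_{F'}}.
\]
\end{prop}

\begin{proof}
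Let $V=V_0+V_1$ be given by Lemma~\ref{le:dec} for $O_i\otimes F_i$. Write $\tilde V=(I-Y)V=V_0+H$. By \eqref{eq:Y}, $\|H\|_2^2\lesssim\varepsilon_F$.

In each block the ordered singular values satisfy $s_l(H)\le s_l(\tilde V)+1$. So $s_l(H)\ge3$ implies $s_l(H)^2\le\frac92(s_l(\tilde V)^2-2)$. Since $\tilde V\tilde V^*=\tilde S_F$, \eqref{eq:L2} gives
\[
\|H\|_4^4\le9\|H\|_2^2+21\,\tau\big((\tilde S_F-2)_+^2\big)\lesssim\varepsilon_F .
\]
Use primes for the same objects built from $F'$. Then $\tilde V^*\tilde V'=V_0^*V_0'+Z$ with $\|Z\|_2^2\lesssim\varepsilon_F+\varepsilon_{F'}$.

Let $B$ be the block matrix with entries $B_{ij}=L^{-1}O_i(I-Y)O_j\otimes[F_iF'_j]_\theta$. The sum to be bounded is $\|B\|_2^2=\langle B,\tilde V^*\tilde V'\rangle$. We have $\|B_{ij}\|_\infty\le\theta/L$, so H\"older's inequality and \eqref{eq:l1} give
\[
|\langle B,V_0^*V_0'\rangle|\le\frac\theta{L^2}\sum_{i,j}\big\|(O_i\otimes F_i)\Pi_i\Pi_j(O_j\otimes F'_j)\big\|_1\le\theta\sqrt{\mu_F\mu_{F'}} .
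\]
Thus $\|B\|_2^2\le\theta\sqrt{\mu_F\mu_{F'}}+\|B\|_2\|Z\|_2$, and the claim follows.
\end{proof}

For a joint type $J_n$, let $\omega(J_n)$ be the sum of $\omega_{ij}$ over the pairs whose inner words have that joint type. Define the conditional distributions
\[
\pi(a,b|x,x')=q(a)|\langle e_{x,a}|e_{x',b}\rangle|^2,\qquad
\nu_t(a,b|x,x')=\frac{\pi(a,b|x,x')\,r_t(a|x)\,r_t(b|x')}{Z_t(x,x')},
\]
where $r_t=v_t/q$ and $Z_t$ normalizes. For a joint distribution $J$ of $(x,x')$, the \emph{marginals} of $J\nu$ are the conditional law of $a$ given $x$ and that of $b$ given $x'$.

\begin{prop}\label{pr:type}
Along a subsequence there are joint types $J_n\to J$ such that both marginals of $J\nu_0$ equal $v_0$, and
\[
\omega(J_n)\gtrsim\exp\{k(2R-\Ex_J\log Z_0)\}.
\]
\end{prop}

\begin{proof}
Fix a small $t>0$. For $v$ near $v_t$, let $v'$ be the point with $I(v')=R$ on the ray from $q$ through $v$. By the implicit function theorem, $v'$ is a smooth function of $v$, and it equals $v_0$ at $v=v_t$.

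The family $F^{v'}$ has $\mu_{F^{v'}}\simeq1$. By \eqref{eq:I} it also has $\varepsilon_{F^{v'}}\simeq e^{kD(v'\|v_0|P)/\alpha}$. So \eqref{eq:L2} gives $\|\tilde S_{F^{v'}}\|_2^2\lesssim e^{kD(v'\|v_0|P)/\alpha}$. The noise in \eqref{eq:noise} acts on the inner block, so it commutes with the truncation by $Y$. It also contracts $\|\cdot\|_2$. Hence
\begin{equation}\label{eq:chi}
\|\tilde S_{F^v}\|_2\lesssim e^{k\chi(v)},\qquad
\chi(v)=R-I(v)+\frac{D(v'\|v_0|P)}{2\alpha}=R-\Ex_{Pv}\log r_t+O(|v-v_t|^2).
\end{equation}
In the other direction,
\[
\|\tilde S_{F^{v_t}}\|_2\ge\tau(\tilde S_{F^{v_t}})\simeq\exp\{k(R-\Ex_{Pv_t}\log r_t)\}.
\]

The number $\tau(F_i^vF_j^{\bar v})$ is the probability, under the memoryless channel $\pi$, that the two output strings have conditional types $v$ and $\bar v$. Split \eqref{eq:pairs} for $F=F'=F^{v_t}$ into polynomially many types of $(x,x',a,b)$, and pass to a subsequence. We obtain joint types $J_n\to J$, a limit $\Omega=\lim\frac1k\log\omega(J_n)$, and a conditional distribution $\nu$ such that $J\nu$ has marginals $(v_t,v_t)$ and
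\[
\Omega-D(\nu\|\pi|J)\ge2\big(R-\Ex_{Pv_t}\log r_t\big).
\]

For small $s>0$ let $\nu^s=(1-s)\nu+s\nu_t$, with marginals $(v,\bar v)$. These lie within $O(s)$ of $v_t$. Keep only the types $J_n\nu^s$ in \eqref{eq:pairs} for $F^v$ and $F^{\bar v}$. The Cauchy--Schwarz inequality and \eqref{eq:chi} then give
\[
\Omega-D(\nu^s\|\pi|J)\le\chi(v)+\chi(\bar v).
\]
By the definition of $\nu_t$,
\[
D(\nu^s\|\pi|J)=D(\nu^s\|\nu_t|J)+\Ex_{Pv}\log r_t+\Ex_{P\bar v}\log r_t-\Ex_J\log Z_t ,
\]
and the same identity holds at $s=0$. The two inequalities therefore become
\[
D(\nu\|\nu_t|J)\le\Omega+\Ex_J\log Z_t-2R\le D(\nu^s\|\nu_t|J)+O(s^2)\le(1-s)D(\nu\|\nu_t|J)+O(s^2).
\]
Letting $s\to0$ shows that $D(\nu\|\nu_t|J)=0$. So $J\nu_t$ has marginals $(v_t,v_t)$, and $\Omega\ge2R-\Ex_J\log Z_t$.

Finally let $t\to0$ along a sequence on which $J$ converges, and take a diagonal subsequence.
\end{proof}

\subsection{Proof of Theorem \ref{th:B}}\label{ss:pfB}

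Let $J_n\to J$ be as in Proposition~\ref{pr:type}, and put
\[
\Psi(\beta,\beta')=\Ex_J\log\tau\big(\hat W_x^\beta\hat W_{x'}^{\beta'}\big).
\]
This function is convex, and $\Ex_J\log Z_0=\Psi(\alpha,\alpha)-2\Lambda(\alpha)$. By Proposition~\ref{pr:type} and \eqref{eq:stat},
\begin{equation}\label{eq:Psi}
\nabla\Psi(\alpha,\alpha)=(\ell_0,\ell_0),\qquad\omega(J_n)\gtrsim e^{k(2\alpha\ell_0-\Psi(\alpha,\alpha))}.
\end{equation}

\emph{Step 1: $J$ is supported on commuting pairs.} Suppose that $J(x,x')>0$ for a noncommuting pair. The Hessian of $\Psi$ is an average of covariance matrices of $(h(a|x),h(b|x'))$. If $c\,h(a|x)+c'h(b|x')$ is constant on the support of $\pi(\cdot|x,x')$, then $c\log\hat W_x+c'\log\hat W_{x'}$ is a multiple of $I$. For a noncommuting pair this forces $c=c'=0$. So the Hessian is positive definite.

For small $s>0$ there is therefore a point $(\beta,\beta')$ near $(\alpha,\alpha)$ with
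\[
\nabla\Psi(\beta,\beta')=(\ell_0+s,\ell_0+s),\qquad\beta+\beta'<1 .
\]
Take a pair of words of inner joint type $J_n$, and consider the product law proportional to $\pi e^{\beta h(a|x)+\beta'h(b|x')}$. The eigenvalues of the two inner densities take polynomially many values, and they obey the law of large numbers under this law. Hence there are eigenvalues $\lambda_F\simeq\lambda_{F'}\simeq e^{k(\ell_0+s)}$, with eigenprojections $F_i$ and $F'_j$, such that
\[
\tau(F_iF'_j)\simeq\lambda_F^{-\beta}\lambda_{F'}^{-\beta'}e^{k\Psi(\beta,\beta')}
\]
for all pairs of type $J_n$. By \eqref{eq:Psi} and the convexity of $\Psi$,
\begin{equation}\label{eq:low}
\sum_{(i,j)\text{ of type }J_n}\omega_{ij}\,\tau(F_iF_j')\gtrsim e^{-k(\beta+\beta')s}.
\end{equation}

For $A=\hat W_x^{\beta/2}$ and $A'=\hat W_{x'}^{\beta'/2}$ we have
\[
\tau(A^2A'^2)-\tau(AA'AA')=\tfrac12\|AA'-A'A\|_2^2 .
\]
The functional $\tau(XX'XX')$ is increasing in each positive argument. Bound $F_i$ by $\lambda_F^{-\beta/2}$ times the tensor product of the operators $A$, and bound $F_j'$ likewise. For pairs of type $J_n$ this gives
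\[
\|F_iF'_j\|_4^4\lesssim e^{-ck}\|F_iF_j'\|_2^2 ,
\]
where $c>0$ does not depend on the small number $s$. With $\theta=e^{-ck/4}$, Markov's inequality gives $\|[F_iF'_j]_\theta\|_2^2\ge\frac12\tau(F_iF'_j)$ for large $n$.

Both families have $\varepsilon_F,\varepsilon_{F'}\simeq e^{-ks}$. They also have $\mu_F,\mu_{F'}\lesssim1$, because $\tau(F_i)\lesssim\lambda_F^{-\alpha}e^{k\Lambda(\alpha)}\simeq e^{-k(R+\alpha s)}$. Proposition~\ref{pr:pair} and \eqref{eq:low} now yield
\[
e^{-k(\beta+\beta')s}\lesssim e^{-ks}+e^{-ck/4}.
\]
This is false for $s<c/4$, since $\beta+\beta'<1$.

\emph{Step 2: a commuting subchannel is optimal.} Fix $x\in\supp P$. By Step 1, all $x'$ with $J(x'|x)>0$ lie in the commutation class of $x$. They share the eigenbasis of $x$, so $\pi(a,b|x,x')=q(a)\delta_{ab}$ for them. The marginal condition of Proposition~\ref{pr:type} becomes
\[
\sum_{x'}P'(x')\,v_0(a|x')=q(a),\qquad P'(x'):=\frac{J(x'|x)}{Z_0(x,x')} .
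\]
Summing over $a$ shows that $P'$ is a probability distribution. The equation then says that $\sigma$ satisfies (F1) for $P'$.

By linearity, $\sigma$ also satisfies (F1) for $P''=(P-pP')/(1-p)$, which is a distribution for small $p>0$. Therefore
\[
C_\alpha=I_\alpha(P)=pI_\alpha(P')+(1-p)I_\alpha(P''),
\]
and so $I_\alpha(P')=C_\alpha$. The commuting subchannel on $\supp P'$ thus has sphere-packing exponent at least $\frac{1-\alpha}\alpha(C_\alpha-R)=\Esp(R)$. A subchannel cannot have a larger exponent, so equality holds. \qed

\section{Symmetric Classical-Quantum Channels}\label{sec:sym}

A channel is \emph{irreducibly covariant} if its outputs are the distinct conjugates $U_gWU_g^*$ of one state $W$, where $U$ is an irreducible unitary representation of a finite group on $\mathbb C^d$.

\begin{coro}\label{co:cov}
Consider an irreducibly covariant channel with $W$ of full rank, and a subcritical rate $R$.
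\begin{enumerate}
\item[(a)] If no two distinct outputs commute, then $\El(R)<\Esp(R)$.
\item[(b)] If $d=2$, then $\El(R)=\Esp(R)$ if and only if two outputs have opposite Bloch vectors.
\end{enumerate}
\end{coro}

\begin{proof}
By Schur's lemma and (F1), the minimizer for the uniform input is $I/d$. This state commutes with all outputs, so using it in (F3) gives
\[
\Ew(R)\le\sup_{0<\alpha\le1}\tfrac{1-\alpha}\alpha\big(D_\alpha(W\|I/d)-R\big)\le\Esp(R)\le\Ew(R).
\]
A single letter has exponent zero, so Theorem~\ref{th:B} gives (a).

For (b), the existence of a subcritical rate excludes $W=I/2$, so the spectrum is simple. Two distinct outputs commute exactly when their Bloch vectors are opposite. Such a pair is a binary symmetric channel with the exponent displayed above.
\end{proof}

The proof shows that the two exponents, once maximized over the input, can agree at all rates on a noncommutative channel. This qualifies a remark in the introduction of \cite{CHT}.

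As an example, apply the same depolarizing noise to the trine, to the tetrahedron and to the four BB84 states. All three channels have the functions $\Er$, $\Esp$ and $\Ew$ of one binary symmetric channel. At positive rates below its critical rate, list decoding attains $\Esp$ on the third channel and on neither of the first two.

\begin{remark}
If $e^{-\delta}W_x\le W'_x\le e^\delta W_x$ for all $x$, then $\El(R)$ and $\Esp(R)$ each change by at most $\delta$. At a fixed rate, the strict inequality in Corollary~\ref{co:cov}(a) therefore persists on an open set of channels, with no symmetry required.
\end{remark}

Theorems~\ref{th:A} and~\ref{th:B} do not estimate the size of the gap. The next bound shows that it can be large. Consider two pure states with overlap $c\in(0,1)$. Their channel has $C_0=\log\frac2{1+c}$, and $\Esp(R)\to\log\frac2{1+c}$ as $R\downarrow C_0$.

\begin{prop}
For this channel, $\El(R)\le\frac c{1+c}\log\frac1c$ for all $R>C_0$. In particular, $\El(R)/\Esp(R)$ is arbitrarily small when $c$ is small and $R$ is close to $C_0$.
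\end{prop}

\begin{proof}
Let $d_0=nc/(1+c)+1$, and suppose that the maximal error is at most $\epsilon=c^{d_0}/4$. The overlaps of the codewords are $g_{ij}=c^{d_{ij}}$, where $d_{ij}$ is the Hamming distance. Lemma~\ref{le:dec} splits them as $g=g^0+g^1+g^2$ with
\[
\sum_{i,j}|g^0_{ij}|\le LM,\qquad\sum_{i,j}|g^1_{ij}|^2\le4LM\epsilon,\qquad|g^2_{ij}|\le\epsilon .
\]
Since $|g^1_{ij}|\le\epsilon+|g^1_{ij}|^2/(4\epsilon)$, the entries $g_{ij}\ge4\epsilon$ add up to at most $4LM$. These are the entries with $d_{ij}\le d_0$.

We now use Delsarte's method \cite{Del73}. On the Hamming cube, the function $(d_0-d)c^d$ has the Fourier coefficient
\[
(1+c)^{n-w}(1-c)^w\Big(1+\frac{wc}{1+c}+\frac{wc}{1-c}\Big)\ge0
\]
at weight $w$. Hence $\sum_{i,j}(d_0-d_{ij})c^{d_{ij}}\ge M^2e^{-nC_0}$. It follows that $M/L\le4d_0e^{nC_0}$, which fails for large $n$ when $R>C_0$. Discarding half of the messages extends the bound to the average error.
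\end{proof}

\section{Conclusions}\label{sec:con}

The sphere-packing exponent is the reliability function of list decoding for classical channels. We have shown that it is not so for c-q channels. It is missed at every subcritical rate by pure-state channels without orthogonal signals, and by channels with independent, pairwise non-orthogonal supports. For full-rank channels with transitive commutation, at subcritical rates where the strong and weak exponents agree, it is attained exactly when a commuting subchannel attains it.

Two problems remain. The first is to treat full-rank channels with $\Ew(R)>\Esp(R)$. Apart from the open sets found in Section~\ref{sec:sym}, our arguments do not apply to them, because Proposition~\ref{pr:tail} needs $\sigma$ to commute with the outputs. We expect the criterion of Theorem~\ref{th:B} to hold there as well, but have not proved it. The second is to determine $\El(R)$ itself, which our results show to be in general different from both known sphere-packing exponents.

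\appendix

\section{Two Scalar Lemmas}

\begin{lemm}\label{le:newton}
For $b,c>0$ there is $\eta_0>0$ with the following property. If complex numbers $r_1,\dots,r_n$ satisfy $|r_k|\le b$ and $|\sum_kr_k|\ge cn$, and if $m\le\eta_0n$, then
\[
\Big|\Ex_{|K|=m}\prod_{k\in K}r_k\Big|\ge(c/2)^m .
\]
\end{lemm}

\begin{proof}
Let $e_l$ and $p_l$ be the elementary symmetric polynomials and the power sums of the $r_k$. We show by induction that $l|e_l|\ge\frac{cn}2|e_{l-1}|$ for $l\le m$. The induction hypothesis gives $|e_{l-j}|\le(2\eta_0/c)^{j-1}|e_{l-1}|$. Newton's identity $le_l=\sum_{j=1}^l(-1)^{j-1}e_{l-j}p_j$ then yields
\[
l|e_l|\ge n|e_{l-1}|\Big(c-b\sum_{j\ge1}(2\eta_0b/c)^j\Big)\ge\frac{cn}2|e_{l-1}|
\]
for small $\eta_0$. Hence $|e_m|\ge(cn/2)^m/m!\ge\binom nm(c/2)^m$.
\end{proof}

\begin{lemm}\label{le:soft}
Let $s_0>0$, and let $u$ lie in a compact subset of $(0,1)$. There is a constant $C$ with the following property. For each $\Delta>0$ and all large $n$, there is a function $f:(0,\infty)\to[0,1]$ with $f(1)\ge\frac15$ and
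\[
f(y)=\int_{\mathbb R}\hat f(s)\,y^{u+\mathrm is}\,ds,\qquad
\int_{|s|\le s_0}|\hat f|\le Ce^{C\Delta n},\qquad\int_{|s|>s_0}|\hat f|\le Ce^{-2\Delta n}.
\]
\end{lemm}

\begin{proof}
The Fej\'er kernel $\varphi(t)=(1-\cos s_0t)/t^2$ satisfies $\int_0^\infty\varphi(t)\cos(st)\,dt=\frac\pi2(s_0-|s|)_+$. Put
\[
c_0=\int_0^\infty(1+ut)e^{-ut}\varphi(t)\,dt>0 .
\]
Let $\zeta$ be the centered compound Poisson variable with jump intensity $(2\Delta n/c_0)e^{-ut}\varphi(t)\,dt$ on $t>0$. For $z=u+\mathrm is$,
\[
\log|\Ex e^{z\zeta}|=\frac{2\Delta n}{c_0}\,\mathrm{Re}\int_0^\infty(e^{zt}-1-zt)e^{-ut}\varphi(t)\,dt
=2\Delta n\Big(\frac\pi{2c_0}(s_0-|s|)_+-1\Big).
\]
Set $f(y)=\Ex[ye^\zeta/(1+ye^\zeta)]$. By the central limit theorem, $f(1)\ge\frac12\Pr[\zeta\ge0]\ge\frac15$ for large $n$. The Mellin formula $\frac y{1+y}=\int\frac{y^z}{2\sin\pi z}\,ds$ gives $\hat f(s)=\Ex[e^{z\zeta}]/(2\sin\pi z)$. Both bounds follow, since $1/|\sin\pi z|$ is integrable in $s$.
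\end{proof}

\begin{thebibliography}{99}

\bibitem{Gal68} R.~G. Gallager, \emph{Information Theory and Reliable Communication}. Wiley, 1968.

\bibitem{SGB67} C.~E. Shannon, R.~G. Gallager, and E.~R. Berlekamp, ``Lower bounds to error probability for coding on discrete memoryless channels. I,'' \emph{Information and Control}, vol.~10, pp.~65--103, 1967.

\bibitem{Eli57} P.~Elias, ``List decoding for noisy channels,'' Technical Report 335, Research Laboratory of Electronics, MIT, 1957.

\bibitem{Win99} A.~Winter, ``Coding theorems of quantum information theory,'' PhD thesis, Universit\"at Bielefeld, 1999.

\bibitem{Dal13} M.~Dalai, ``Lower bounds on the probability of error for classical and classical-quantum channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, no.~12, pp.~8027--8056, 2013.

\bibitem{DW17} M.~Dalai and A.~Winter, ``Constant compositions in the sphere packing bound for classical-quantum channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, no.~9, 2017.

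\bibitem{CHT} H.-C. Cheng, M.-H. Hsieh, and M.~Tomamichel, ``Quantum sphere-packing bounds with polynomial prefactors,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, no.~5, pp.~2872--2898, 2019. Numbering as in arXiv:1704.05703v2.

\bibitem{BH98} M.~V. Burnashev and A.~S. Holevo, ``On the reliability function for a quantum communication channel,'' \emph{Problems of Information Transmission}, vol.~34, no.~2, pp.~97--107, 1998.

\bibitem{Ren24} J.~M. Renes, ``Tight lower bound on the error exponent of classical-quantum channels,'' arXiv:2407.11118.

\bibitem{LY24} K.~Li and D.~Yang, ``Reliability function of classical-quantum channels,'' arXiv:2407.12403.

\bibitem{CL25} H.-C. Cheng and P.-C. Liu, ``Error exponents for quantum packing problems via an operator layer cake theorem,'' arXiv:2507.06232.

\bibitem{OTB24} A.~Oufkir, M.~Tomamichel, and M.~Berta, ``Error exponent of activated non-signaling assisted classical-quantum channel coding,'' arXiv:2410.01084.

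\bibitem{Hay06} M.~Hayashi, ``Channel capacities of classical and quantum list decoding,'' arXiv:quant-ph/0603031.

\bibitem{DGL26} M.~Dalai, F.~Girardi, and L.~Lami, ``Zero-error list decoding for classical-quantum channels,'' arXiv:2601.09786.

\bibitem{JLRS25} N.~Johnston, B.~Lovitz, V.~Russo, and J.~Sikora, ``The complexity of perfect quantum state classification,'' arXiv:2510.20789.

\bibitem{BM05} A.~Barg and A.~McGregor, ``Distance distribution of binary codes and the error probability of decoding,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, no.~12, pp.~4237--4246, 2005.

\bibitem{NS09} M.~Nussbaum and A.~Szko{\l}a, ``The Chernoff lower bound for symmetric quantum hypothesis testing,'' \emph{Annals of Statistics}, vol.~37, no.~2, pp.~1040--1057, 2009.

\bibitem{So92} W.~So, ``Equality cases in matrix exponential inequalities,'' \emph{SIAM J. Matrix Anal. Appl.}, vol.~13, no.~4, pp.~1154--1158, 1992.

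\bibitem{Del73} P.~Delsarte, ``An algebraic approach to the association schemes of coding theory,'' \emph{Philips Research Reports Supplements}, no.~10, 1973.

\end{thebibliography}

\end{document}
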